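\documentclass[pre,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Bump pinning by crosstalk in dilute binary attractor networks\\ at small extensive load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study localized retrieval in a ring of binary neurons with symmetric, distance-dependent, randomly diluted Hebbian couplings. Crosstalk between patterns is usually expected to leave a bump only a few stable positions. We prove that, at every sufficiently small positive load and for sufficiently strong dilution, it creates metastable bumps all around the ring. If the connectivity profile is positive and decreasing and global inhibition stabilizes the width, then every pattern has, arbitrarily close to every position, a bump enclosed by an energy barrier proportional to the number of neurons. Diluted small-world networks with inhibition have such states with several well separated bumps. If the range is finite and a fixed threshold lies in a suitable interval, any patterns can be retrieved together in well separated arcs. A ring of $\ell$ ranges storing $p$ patterns then has at least $p^{\lfloor\ell/8\rfloor}$ metastable composite memories. Conversely, the barrier per neuron against moving any state vanishes as the load tends to zero. These results concern the existence and stability of the states, not their accessibility from a generic cue.
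\end{abstract}

\maketitle

\section{Introduction}

An associative network whose connections become rarer with distance can retrieve a pattern in one region while the rest stays silent. Bumps of activity have been studied for threshold-linear units \cite{RT04,RT06} and for integrate-and-fire units on small-world graphs \cite{Ani}. For binary units they were obtained by Koroutchev and Korutcheva \cite{KK}, whose replica calculation and simulations are our starting point. Two possibilities make these states interesting. A bump might store a position together with a pattern. Several bumps might hold different patterns at once, giving combinatorially many global memories \cite{RT06,KK}.

Neither possibility follows from the mean-field equations. They are translation invariant, so nothing in them holds a bump in place. Quenched disorder breaks the symmetry, but the usual conclusion is that the bump drifts to a few preferred sites \cite{TS,RT08} or diffuses over subextensive barriers \cite{MR}. Known remedies change the model, through bistable elements \cite{Kou}, designed heterogeneity \cite{KED} or optimized couplings \cite{BM}. Many stable positions have also been seen numerically in a local random network that stores no patterns \cite{NHN}. In the Hebbian simulations of Ref.~\cite{KK}, the center and boundaries of a bump stay put over a range of loads. The small-world topology also shows several bumps at once, an observation left there for future work.

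The rigorous results known to us concern barriers around whole patterns \cite{New}, or equilibrium overlap profiles at vanishing load \cite{BGP}. Here we prove that both possibilities are realized by the plain Hebbian rule, at small extensive load and strong dilution.

We place $\ell N$ neurons $S_i=\pm1$ at the points $x_i=i/N$ of a ring of integer circumference $\ell$. The connectivity profile $K\ge0$ is a bounded nonincreasing function of distance with $\int K=1$. It is piecewise Lipschitz, has finitely many jumps, and is continuous at $0$. Write $K_{ij}=K(x_i-x_j)$. The connections $c_{ij}=c_{ji}\in\{0,1\}$ are independent with mean $cK_{ij}\le1$, and $c_{ii}=0$. There are $p=\lfloor\alpha cN\rfloor$ patterns with independent entries $\eta_i^\mu=\pm1$ of mean $a\in(-1,1)$. Thus $\alpha$ is the load per connection. Put $\xi_i^\mu=\eta_i^\mu-a$ and $v=1-a^2$. The energy is
\begin{equation}\label{energy}
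E(S)=-\sum_{i<j}J_{ij}S_iS_j+R\sum_iS_i+\frac{R'}{2N}\Big(\sum_iS_i\Big)^2,
\qquad J_{ij}=\frac{c_{ij}}{cN}\sum_\mu\xi_i^\mu\xi_j^\mu .
\end{equation}
For $R'=0$ this is the model of Ref.~\cite{KK}, up to sign and normalization conventions. The last term is the global inhibition of Ref.~\cite{AGS}. The dilution $c$ may depend on $N$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

For a union of arcs $B$, the \emph{ideal state} $S^{\mu,B}$ equals $\eta^\mu$ on $B$ and $-1$ elsewhere. Let $U_B=K*1_B$. Without crosstalk, the edges of $B$ are in equilibrium when
\begin{equation}\label{balance}
(1-a)\,v\,U_B(x)=R+R'\big[(1+a)|B|-\ell\big]\qquad\text{for }x\in\partial B .
\end{equation}
This is the usual edge condition of neural field theory \cite{Amari}. We consider three settings.
\begin{itemize}
\item[(A)] \emph{Positive profile.} Here $\ell=1$ and $\inf K>0$. The set $B$ is an arc of length $b<1/2$, where $K$ is continuous at $b$ and $K(b)<K(0)$. We take $R'>(1-a)^2K(b)$ and $R$ given by Eq.~(\ref{balance}).
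\item[(B)] \emph{Small world.} Here $\ell=1$ and $K$ equals a constant $\omega\in(0,1)$ at distances beyond $x_0$. The set $B$ is a union of arcs of total length $b\in(0,1)$, with edges at least $4x_0$ apart. We take $R'>(1-a)^2\omega$ and $R$ given by Eq.~(\ref{balance}), which depends on $B$ only through $b$.
\item[(C)] \emph{Finite range and fixed threshold.} Here $K$ vanishes at distances beyond $1$, $\ell\ge8$ and $R'=0$. The edges of $B$ are at least $4$ apart. Equation (\ref{balance}) reads $R=R_0:=(1-a)v/2$.
\end{itemize}

Cut the ring into $\ell$ \emph{segments} of unit length. Given $\rho>0$, the \emph{cell} of a state $S$ consists of the states that differ from $S$ in at most $\lfloor\rho N\rfloor$ sites of each segment. We call $S$ \emph{$(\rho,\gamma)$-pinned} if, whenever a state of the cell differs from $S$ in exactly $\lfloor\rho N\rfloor$ sites of some segment, resetting those sites lowers the energy by at least $\gamma N$. For $\ell=1$ this says that a barrier of height $\gamma N$ surrounds $S$.

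The state of least energy in such a cell is not on its boundary, so it is a fixed point of the zero-temperature dynamics. At temperature $T$, the Gibbs measure restricted to the cell gives the boundary a weight of at most $\ell\,2^Ne^{-\gamma N/T}$. Hence for $T<\gamma$, Glauber dynamics started from that measure stays in the cell for a time exponential in $N$.

For $\ell=1$, the \emph{position} of a state retrieving pattern $\mu$ is $(2\pi)^{-1}\arg\sum_j\xi_j^\mu S_je^{2\pi ix_j}$. This is the phase of the order parameter $m_1$ of Ref.~\cite{KK}.

\begin{theorem}\label{thmA}
Assume (A). For every $\delta>0$ there is $\alpha_0>0$ with the following property. For all $\alpha\in(0,\alpha_0)$ and $\delta'>0$ there are $\rho\in(0,\delta')$ and $\gamma,c_0>0$ such that, if $c\le c_0$ and $cN\to\infty$, the following holds w.h.p. For every pattern $\mu$ and every point $x$, some $(\rho,\gamma)$-pinned state has position within $\delta'$ of $x$ and differs in at most $\delta N$ sites from the ideal bump of $\mu$ centered at $x$.
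\end{theorem}

The load does not have to decrease with the accuracy $\delta'$. In particular, if $c\to0$ and $cN\to\infty$, the metastable positions of every pattern become dense at fixed load.

\begin{theorem}\label{thmB}
There is an absolute constant $C_1$ with the following property. Assume (B) or (C). For every $\delta>0$ there is $\alpha_0>0$, and for every $\alpha\in(0,\alpha_0)$ there are $\rho\in[\alpha^{C_1},\delta]$, $\gamma\ge\alpha^{C_1}$ and $c_0>0$, such that the following holds w.h.p.\ if $c\le c_0$ and $cN\to\infty$.

In (B), for every $\mu$ and every admissible $B$, some $(\rho,\gamma)$-pinned state differs from $S^{\mu,B}$ in at most $\delta N$ sites.

In (C), fix any $R$ with $|R-R_0|\le\alpha^{C_1}$. For every admissible family of arcs $B_1,\dots,B_k$ and all patterns $\mu_1,\dots,\mu_k$, some $(\rho,\gamma)$-pinned state differs, in at most $\delta N$ sites of each segment, from the state equal to $\eta^{\mu_j}$ on each $B_j$ and to $-1$ elsewhere. The constants $\alpha_0,\rho,\gamma,c_0$ do not depend on $\ell$.
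\end{theorem}

In (C) the ring has room for $\lfloor\ell/8\rfloor$ arcs, and w.h.p.\ any two patterns differ on a fixed positive fraction of each arc. Taking $\delta$ small gives at least $p^{\lfloor\ell/8\rfloor}$ distinct metastable composite memories. The next theorem shows that these barriers need a positive load.

\begin{theorem}\label{thmC}
Fix $K,\ell,a,R,R'$. For every $\gamma>0$ there is $\alpha_1>0$ such that, if $1\le p\le\alpha_1cN$, the following holds w.h.p. For every state $S$ and every shift $y$, some sequence of single flips, along which the energy stays below $E(S)+\gamma N$, leads to a state $S'$ with
\[
\Big|\sum_{x_i\in I+y}\xi_i^\mu S'_i-\sum_{x_i\in I}\xi_i^\mu S_i\Big|\le\gamma N
\quad\text{for all $\mu$ and all arcs $I$.}
\]
\end{theorem}

Under strong symmetric dilution, crosstalk acts as a Sherrington--Kirkpatrick (SK) interaction \cite{WS}. We obtain pinned bumps as \emph{gapped states}, in which almost every neuron is stable by a fixed margin. For the SK model in zero field such states were constructed by second-moment computations \cite{MSS,DGZ}, and Sellke observed that they produce extensive barriers \cite{Sellke}. First-moment bounds in a field are given in Ref.~\cite{MW}. These results do not apply at the edge of a bump, where the field is strong and inhomogeneous. We also need the gapped state to lie near a set prescribed in advance. Theorem~\ref{core} provides this by a different method.

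Section~\ref{sec2} proves that theorem. Section~\ref{sec3} applies it to the three topologies and proves Theorems \ref{thmA}--\ref{thmC}. Section~\ref{sec4} discusses the mechanism and the limits of the results.

\section{Analytical analysis}\label{sec2}

\subsection{Gapped states near a prescribed set}

In this section we maximize functions on $\{\pm1\}^n$. We write $d$ for the Hamming distance and $s^D$ for $s$ flipped on the set $D$. Put $\Omega^r=\{s:d(s,\Omega)\le rn\}$. For a function $H$, the \emph{stability} of site $i$ is $\lambda_i(s)=[H(s)-H(s^{\{i\}})]/2$. If $H$ is quadratic, with symmetric zero-diagonal coupling matrix $\mathcal J$, then
\begin{equation}\label{flip}
H(s^D)-H(s)=-2\sum_{i\in D}\lambda_i(s)+2\sum_{i,j\in D}\mathcal J_{ij}s_is_j .
\end{equation}

Let $\Lambda\ge2$ and $H=\bar H+X$, where
\[
\bar H(s)=\sum_{i<j}A_{ij}s_is_j+\sum_ih_is_i,\qquad
X(s)=\sum_{i<j}Z_{ij}s_is_j+\sum_iz_is_i .
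\]
The function $\bar H$ is deterministic, with $|A_{ij}|\le\Lambda/n$ and arbitrary $h_i$. The $Z_{ij}$ and $z_i$ are independent centered Gaussians with $1\le n\Var Z_{ij}\le\Lambda$ and $\Var z_i\le\Lambda$.

\begin{theorem}\label{core}
There is an absolute constant $C_0$ with the following property. Let $0<\eps\le\Lambda^{-C_0}$, $\kappa=\eps^{24}$ and $r\ge1/\Lambda$. Suppose that a nonempty deterministic set $\Omega$ satisfies
\begin{align}
\E\max_{\Omega^r}H&\ge\max_{\Omega^r}\bar H+n/\Lambda,\label{h1}\\
\E\max_{\Omega^r}H&\le\E\max_\Omega H+\kappa^2n.\label{h2}
\end{align}
Then for $n\ge n_0(\eps)$, with probability at least $1-e^{-n/C(\eps)}$, there is $s\in\Omega^\eps$ with
\begin{equation}\label{gap}
\sum_i\big(\kappa/2-\lambda_i(s)\big)_+\le\kappa^4n .
\end{equation}
\end{theorem}

The idea is to hold back a small part of the disorder and find a large family of nearly stable states for the rest. Each has few weakly stable sites, so a large subfamily shares the same ones. Within that subfamily we choose the state whose weak sites are best stabilized by the withheld disorder.

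Below, $C$ is an absolute constant and $L$ is a factor of the form $C\Lambda^C\log^C(1/\eps)$. Both may change from line to line. For $C_0$ large, every such $L$ is at most $\eps^{-1/10}$. Limits are taken as $n\to\infty$ with $\eps$ fixed, and $g,g'$ are standard Gaussian vectors.

We use the following standard facts \cite{Ver,BLM,ChaSF}. An iterated maximum and minimum of jointly Gaussian variables of variance at most $V$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2V}$. The same holds for its averages over part of the disorder. Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum (Sudakov--Fernique). Define the width
\[
w(T)=n^{-1}\E\max_{s\in T}\langle g,s\rangle .
\]
If $T=T^1\cup\dots\cup T^k$ and $|s-o_j|^2\le4\delta n$ on $T^j$, concentration gives
\begin{equation}\label{union}
w(T)\le w(\{o_1,\dots,o_k\})+\max_jw(T^j)+C\sqrt{\delta\log k/n}.
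\end{equation}
Finally, if $T$ contains $k$ states at mutual distances at least $\delta n$, then $\sqrt{\delta\log k/n}\le Cw(T)$ (Sudakov minoration).

Write $X=X'+Q$ with independent terms, where $Q$ has couplings of variance $1/n$ and no field. Put
\[
H_\theta=\bar H+X'+\sqrt{1-\theta^2}\,Q,\qquad\theta_1=\eps\kappa,\qquad\theta_2=\kappa/\eps^5 .
\]
Let $G$ be an independent GOE matrix with off-diagonal variance $1/n$. Then $H_\theta+\frac\theta2\langle s,Gs\rangle$ has the law of $H$, up to an additive constant.

Set $m=\lceil\kappa^2n/\eps\rceil$ and $u=m/n$. W.h.p.\ the matrix of $Q$ has norm at most $3$, so
\begin{equation}\label{Q}
|Q(s)|\le2n,\qquad|Q(s)-Q(s')|\le6\sqrt{n\,d(s,s')} .
\end{equation}
Also w.h.p., the coupling matrices $\mathcal J$ of $H_{\theta_1}$ and $H_{\theta_2}$ satisfy, for every set $U$ of $m$ sites,
\begin{equation}\label{matrix}
\|\mathcal J_{U\times U}\|\le L\sqrt u,\qquad\sum_{i,j\in U}|\mathcal J_{ij}|\ge\frac{m^2}{4\sqrt n}.
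\end{equation}
The first bound follows from a net argument and a union bound over $U$. The second follows from $\E|\mathcal J_{ij}|\ge1/(2\sqrt n)$ for $i\ne j$, with a failure probability $e^{-m^2/L}$ for each $U$. We assume Eqs.~(\ref{Q}) and (\ref{matrix}) from now on.

\subsection{Two lemmas}

In this subsection $F$ is $H_{\theta_1}$ or $H_{\theta_2}$ plus any linear function, and stabilities refer to $F$. A state $s$ is \emph{nearly stable} if $F(s^D)\le F(s)+3\kappa|D|$ whenever $|D|\le\eps n$. A site is \emph{soft} if $\lambda_i(s)\le\kappa$. The first lemma is a quantitative form of the classical pseudogap argument \cite{PP,MWy}.

\begin{lemma}\label{soft}
A nearly stable state has $\lambda_i\ge-2\kappa$ at all sites, and fewer than $m$ soft sites.
\end{lemma}

\begin{proof}
The first claim is the case $|D|=1$. Suppose that $U$ consists of $m$ soft sites, and let $\Gamma_{ij}=\mathcal J_{ij}s_is_j$ on $U\times U$. By Eq.~(\ref{flip}), $\langle x,\Gamma x\rangle\le3\kappa\|x\|_1$ for $x\in\{0,1\}^U$. Both sides are multilinear, so this holds on $[0,1]^U$.

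Let $x\in\{0,1\}^U$ have independent entries of mean $\vartheta=\sqrt\eps$. Put $y=\Gamma(x-\vartheta\mathbf1)$ and $x'_i=\vartheta\,1\{y_i>0\}$. Apply the inequality to $(x+x')/2$ and take expectations. We have $\E\langle x,\Gamma x\rangle=\vartheta^2\langle\mathbf1,\Gamma\mathbf1\rangle$ and $2\E\langle x',y\rangle=\vartheta\E\|y\|_1$. Therefore
\[
\vartheta\,\E\|y\|_1-4\vartheta^2\|\Gamma\|m\le12\kappa\vartheta m .
\]
Symmetrization, Khintchine's inequality and Cauchy--Schwarz give
\[
C\,\E|y_i|\ge\E\Big(\sum_j\Gamma_{ij}^2(x_j-\vartheta)^2\Big)^{1/2}
\ge\E\frac{\sum_j|\Gamma_{ij}|(x_j-\vartheta)^2}{|x-\vartheta\mathbf1|}
=\frac{\E|x-\vartheta\mathbf1|}{m}\sum_j|\Gamma_{ij}| .
\]
The last step uses exchangeability. Since $\E|x-\vartheta\mathbf1|\ge\sqrt{\vartheta m}/2$ for large $n$, Eq.~(\ref{matrix}) yields $\sqrt{\vartheta u}/C-L\vartheta\sqrt u\le12\kappa$. The left side is at least $\kappa\eps^{-1/4}/2C$, a contradiction.
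\end{proof}

Call a random vector \emph{negligible} if w.h.p.\ its coordinates are bounded in absolute value by variables $\zeta_i$ with $P(\zeta_i>t)\le C\exp(-t^2/C\eps^2\kappa^2)$. A sum of boundedly many negligible vectors is negligible.

\begin{lemma}\label{push}
Fix $F$, a set $T$ of nearly stable states, and a vector $s_0$ with $|s-s_0|^2\le4\delta n$ on $T$. Suppose that
\[
\theta\sqrt\delta\le\eps\kappa,\qquad\theta\,w(T)\ge\kappa^2/\eps .
\]
Given an independent GOE matrix $G$, one can choose $s\in T$ so that w.h.p.
\[
\lambda_i(s)+\theta s_i\big(G(s-s_0)\big)_i\ge\kappa-\zeta_i\quad\text{for all }i,
\]
where $\zeta$ is negligible.
\end{lemma}

\begin{proof}
For each $s\in T$ choose $m$ sites that include its soft sites. Classify the states by this set and by their signs on it. There are at most $\binom nm2^m\le e^{Lun}$ classes. By Eq.~(\ref{union}), with all centers equal to $s_0$, some class $T'$ has
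\[
w(T')\ge w(T)-L\sqrt{\delta u}\ge w(T)/2 .
\]
Here we used $\sqrt{\delta u}\le2\eps^{3/2}w(T)$. Let $\hat z$ be the unit vector that equals $s_i/\sqrt m$ on the common set of $T'$ and vanishes elsewhere. Let $\Pi$ be the projection orthogonal to $\hat z$.

The vector $y=G\hat z$ has covariance $(I+\hat z\hat z^{\mathsf T})/n$. Choose $s\in T'$ to maximize $\langle y,q\rangle$, where $q=s-s_0$. W.h.p.\ the maximum is at least $w(T)\sqrt n/3$. Now
\[
Gq=\langle y,q\rangle\hat z+\langle\hat z,q\rangle\Pi y+\Pi G\Pi q .
\]
After multiplication by $\theta$, the first term raises the stability of each of the $m$ chosen sites by at least $\theta w(T)/(3\sqrt u)\ge3\kappa$. It leaves the other sites unchanged. By Lemma~\ref{soft}, all stabilities are then at least $\kappa$.

In the second term, $|\langle\hat z,q\rangle|\le2\sqrt{\delta n}$ and $(\Pi y)_i$ is centered Gaussian with variance at most $1/n$. In the third, $\Pi G\Pi$ is independent of $y$ and hence of $q$. Given $y$, its coordinates are therefore centered Gaussians with variance at most $8\delta$. Both terms are negligible after multiplication by $\theta$.
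\end{proof}

\subsection{Proof of Theorem \ref{core}}

Put $F(s)=H_{\theta_1}(s)-\kappa\,d(s,\Omega)$. A maximum without a subscript is over $\Omega^r$. Define
\[
w_0=\kappa/\eps^3,\qquad e_0=\kappa^2/\eps^7,\qquad\delta_0=e_0/\kappa=\eps^{17},\qquad
T_0=\{s\in\Omega^r:F(s)\ge\max F-e_0n\}.
\]

\emph{Step 1: $T_0$ is wide and close to $\Omega$.} We perturb by an independent copy of the disorder, as in work on multiple peaks \cite{DEZ}. Let $X_1=H_{\theta_1}-\bar H$ and
\[
\phi(t)=\E\max\big[\bar H-\kappa\,d(\cdot,\Omega)+tX_1\big].
\]
This function is convex and $Ln$-Lipschitz. By Eq.~(\ref{h1}), $\phi(1)-\phi(0)\ge n/2\Lambda$, so its slope beyond $t=1$ is at least $n/2\Lambda$. Let $\tilde X$ be an independent copy of $X_1$, with expectation $\tilde\E$. The variable $\Delta(t)=\tilde\E\max(F+t\tilde X)-\max F$ is concentrated and has mean $\phi(\sqrt{1+t^2})-\phi(1)$. Hence w.h.p., for the three fixed values of $t\le1$ used below,
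\begin{equation}\label{response}
t^2n/L\le\Delta(t)\le Lt^2n .
\end{equation}

Take $t=w_0\eps^{-1/4}$, so that $\Delta(2t)\le e_0n/2$. For $s\in\Omega^r\setminus T_0$,
\[
F(s)+t\tilde X(s)\le\tfrac12(\max F-e_0n)+\tfrac12\max(F+2t\tilde X).
\]
The right side is below $\max F$ except with exponentially small probability over $\tilde X$. Thus $\Delta(t)\le t\,\tilde\E\max_{T_0}\tilde X+o(n)$. The increments of $\tilde X$ have variance at most $2\Lambda|s-s'|^2$. Sudakov--Fernique and Eq.~(\ref{response}) give $w(T_0)\ge t/L\ge w_0$.

By Eqs.~(\ref{h2}), (\ref{Q}) and concentration, w.h.p.
\[
\max F\ge\max_\Omega H_{\theta_1}\ge\max H_{\theta_1}-2\kappa^2n .
\]
Since $\kappa\,d(s,\Omega)=H_{\theta_1}(s)-F(s)$, it follows that $T_0\subset\Omega^{2\delta_0}$. We now condition on $X'$ and $Q$, assuming all these estimates.

Let $T_1$ consist of the states of $T_0$ that are nearly stable for $H_{\theta_1}$. For $s\in T_0$, consider a maximizer of $F-\kappa\,d(\cdot,s)$, as in Ekeland's principle \cite{Eke}. It belongs to $T_0$ and is within $\delta_0n$ of $s$. It is nearly stable, because flipping $\eps n$ sites keeps it in $\Omega^r$. So all of $T_0$ is within $\delta_0n$ of $T_1$.

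\emph{Step 2: the case $w(T_1)\ge\eps w_0$.} Apply Lemma~\ref{push} to $H_{\theta_1}$ and $T_1$, with $s_0=0$, $\delta=1$ and $\theta=\theta_1$. The diagonal of $G$ is negligible. We obtain a state of $\Omega^\eps$ whose stabilities for $H_{\theta_1}+\frac{\theta_1}2\langle s,Gs\rangle$ are at least $\kappa$, up to a negligible vector.

\emph{Step 3: a local family when $w(T_1)<\eps w_0$.} Take a maximal $\delta_0n$-separated subset of $T_1$. The balls of radius $2\delta_0n$ about its points cover $T_0$. By Eq.~(\ref{union}) and Sudakov minoration, one of them, with center $s_0$, meets $T_0$ in a set $T_2$ with $w(T_2)\ge w_0-C\eps w_0\ge w_0/2$.

Let $\mathcal B\subset\Omega^r$ be the ball of radius $3\eps n$ about $s_0$, and write $d_0=d(s,s_0)$. Define
\[
F_2(s)=H_{\theta_2}(s)-\kappa\,d(s,\Omega)-\kappa d_0+\text{const},\qquad F_2(s_0)=F(s_0).
\]
Since $6\theta_2^2\sqrt{nd_0}\le\kappa d_0/2+18\theta_2^4n/\kappa$, Eq.~(\ref{Q}) gives
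\begin{equation}\label{sandwich}
F-\tfrac32\kappa d_0-e_0n\le F_2\le F-\tfrac12\kappa d_0+e_0n .
\end{equation}
The function $\psi(t)=\E_g\max_{\mathcal B}[F_2+t\langle g,s-s_0\rangle]-\max F$ is convex, and $\psi(0)\le e_0n$. Restricting the maximum to $T_2$ gives $\psi(\theta_2)\ge\theta_2w_0n/2-5e_0n$. As $\theta_2w_0=e_0/\eps$, the slope of $\psi$ beyond $\theta_2$ is at least $w_0n/3$. Therefore
\[
\psi\Big(\sqrt{\theta_2^2+\theta_1^2}\Big)-\psi(\theta_2)\ge\eps^2\theta_1^2n/9 .
\]
Put $F_3=F_2+\theta_2\langle g,s-s_0\rangle$. By concentration, w.h.p.\ over $g$,
\begin{equation}\label{local}
\E_{g'}\max_{\mathcal B}\big[F_3+\theta_1\langle g',s-s_0\rangle\big]-\max_{\mathcal B}F_3\ge\eps^2\theta_1^2n/10 .
\end{equation}

Let $\bar g$ be $g'$ with its coordinates truncated at $\pm1/(2\eps)$. Then $\|g'-\bar g\|_1\le\kappa^2n$, both in mean and outside an event of exponentially small probability. Let $s'$ maximize $F_3+\theta_1\langle\bar g,s-s_0\rangle$ on $\mathcal B$. We first show that $s'$ stays near $s_0$.

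Between two states of $\mathcal B$ at distance $k$, the increment of $\tilde X$ has variance at least $k$. Sudakov--Fernique and Eq.~(\ref{response}) therefore give
\[
\E_{g,g'}\max_{\mathcal B}\big[F+\langle\theta_2g+\theta_1g',s-s_0\rangle\big]\le\max F+\Delta(4\theta_2)\le\max F+L\theta_2^2n .
\]
The value attained by $s'$ is at least the value at $s_0$, which is at least $\max F-e_0n$. By Eq.~(\ref{sandwich}) and concentration, except with exponentially small probability,
\[
d(s',s_0)\le L\theta_2^2n/\kappa\le\eps^{12}n .
\]
On this event $s'$ is nearly stable for $H_{\theta_2}+\theta_2\langle g,\cdot\rangle$. Indeed, flipping $\eps n$ sites keeps it in $\mathcal B$, and each of the three extra terms in the maximized function changes by at most $\kappa$ per flip.

Let $T_3$ be the set of all states within $\eps^{12}n$ of $s_0$ that are nearly stable for this function. It depends on $g$ but not on $g'$. W.h.p.\ over $g$, the left side of Eq.~(\ref{local}) is at most $\theta_1nw(T_3)+4\theta_1\kappa^2n+o(n)$. Thus $w(T_3)\ge\eps^2\theta_1/11$. With $\delta=\eps^{12}$ we have
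\[
\theta_2\sqrt\delta=\eps\kappa,\qquad\theta_2w(T_3)\ge\kappa^2/(11\eps^2),
\]
so Lemma~\ref{push} applies to $T_3$. Use it with a GOE matrix $G'$ independent of $g$, and let $s$ be the chosen state.

\emph{Step 4: combining $g$ and $G'$.} Let $\hat s=s_0/\sqrt n$, and let $\Pi$ be the projection orthogonal to $\hat s$. Put
\[
k=\Pi(g/\sqrt n-G'\hat s),\qquad G=G'+k\hat s^{\mathsf T}+\hat sk^{\mathsf T}.
\]
This replaces the block $\Pi G'\hat s$ by an independent vector with the same law. So $G$ is a GOE matrix independent of $X'$ and $Q$. With $q=s-s_0$,
\[
Gs-g-G'q=\langle\hat s,G'\hat s\rangle s_0-\langle\hat s,g\rangle\hat s+\langle\hat s,q\rangle k+\langle k,q\rangle\hat s .
\]
The first two terms tend to zero uniformly in probability. For the other two, $|q|\le2\sqrt{\delta n}$, each $k_i$ is centered Gaussian with variance at most $2/n$, and $|k|\le2$ w.h.p. Hence $\theta_2$ times the right side is negligible. The stabilities of $s\in\Omega^\eps$ for $H_{\theta_2}+\frac{\theta_2}2\langle s,Gs\rangle$ are thus at least $\kappa$, up to a negligible vector.

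\emph{Step 5: conclusion.} The bounds $\zeta_i$ of a negligible vector satisfy $\E\sum_i(\zeta_i-\kappa/2)_+\le Cne^{-1/C\eps^2}$. In either case, therefore, the state found satisfies Eq.~(\ref{gap}) with $\kappa^4n/2$ on the right, with conditional probability at least $0.9$. One of the two cases has probability at least $1/2-o(1)$, and both functions constructed have the law of $H$. So
\[
\min_{s\in\Omega^\eps}\max_D\sum_{i\in D}\big(\kappa/2-\lambda_i(s)\big)\le\kappa^4n/2
\]
with probability at least $0.4$. The left side is a min-max of Gaussian variables of variance at most $C\Lambda n$. Concentration, used as in Ref.~\cite{Fri}, completes the proof. \qed

\section{The three topologies}\label{sec3}

In Sections \ref{s3a}--\ref{s3c}, the constants $C,c_1,c_2$ may depend on $K,a,b,R',\delta$, but not on $\alpha$, $c$ or $\ell$. We assume $\alpha\le1$, $c\le1$ and $cK(0)\le1/2$. With $W_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$, split the couplings as $J=M+Y$, where for $i\ne j$
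\[
M_{ij}=K_{ij}W_{ij}/N,\qquad Y_{ij}=(c_{ij}-cK_{ij})W_{ij}/(cN).
\]
We first replace $Y$ by a symmetric zero-diagonal Gaussian matrix $Z$, independent of the patterns, with independent centered entries and
\[
\Var Z_{ij}=\sigma^2\tilde K_{ij}/N,\qquad\sigma^2=\alpha v^2,\qquad\tilde K=K(1-cK).
\]

\subsection{One pattern without noise}\label{s3a}

Call a pattern \emph{regular} if $|\sum_{x_i\in I}\xi_i|\le N^{2/3}$ for every arc $I$. By Hoeffding's inequality all patterns are regular w.h.p. Fix a regular pattern and drop its index. All estimates below are uniform in this choice. Let
\[
\bar H(S)=\frac1N\sum_{i<j}K_{ij}\xi_i\xi_jS_iS_j-R\sum_iS_i-\frac{R'}{2N}\Big(\sum_iS_i\Big)^2 .
\]

Fix a small length $y_0$. In (A) and (B) all neurons and edges are \emph{free}. In (C) we take $R=R_0$, let $B$ be one arc, and free one edge together with the neurons within $y_0$ of it. The other neurons are clamped to $S^B$. Differences of $\bar H$ then involve only neurons within distance $2$ of that edge, which is why $\ell$ does not enter the constants.

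Let $\mathcal N$ be the following family of sets. In (A) it consists of all rotations of $B$. In (B) we move the edges by at most $y_0$, keeping $|B|$ fixed. In (C) we move the free edge by at most $y_0$. Let $\mathcal O_r$ be the set of states within $rN$ of $S^B$ in (B) and (C), and within $rN$ of some $S^{B'}$, $B'\in\mathcal N$, in (A).

All $U_{B'}$, $B'\in\mathcal N$, take the same value $U^*>0$ at their edges. Near an edge their slope is bounded away from zero. They exceed $U^*$ inside $B'$ and are below it outside. If $S$ is within $rN$ of $S^{B'}$, Eq.~(\ref{balance}) shows that the local field of $\bar H$ is
\begin{equation}\label{field}
f_i(S)=v\big[\xi_iU_{B'}(x_i)-(1-a)U^*\big]+O(r)+o(1).
\end{equation}
So for large $N$ and $y\le y_0$,
\begin{equation}\label{margin}
S_i^{B'}f_i(S)\ge c_1y-Cr\qquad\text{if }\operatorname{dist}(x_i,\partial B')\ge y .
\end{equation}

\begin{lemma}\label{land}
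Let $y_0$, and then $r$, be small enough. Then $\bar H(S^{B'})=\bar H(S^B)+o(N)$ for $B'\in\mathcal N$, and $\max_{\mathcal O_r}\bar H=\bar H(S^B)+o(N)$. For every $r'>0$ there is $\chi>0$ such that, for large $N$, any $S\in\mathcal O_r$ with $\bar H(S)\ge\bar H(S^B)-\chi N$ is within $r'N$ of some $S^{B'}$, $B'\in\mathcal N$.
\end{lemma}

\begin{proof}
Along a subsequence, the local fractions of active neurons among those with $\eta_i=\pm1$ converge weakly to functions $\varphi_\pm$ with values in $[0,1]$. Then $\bar H/N$ tends to
\[
\mathcal H=\frac{v^2}2\big\langle\varphi_+-\varphi_-,K*(\varphi_+-\varphi_-)\big\rangle-R\bar m-\frac{R'}2\bar m^2,
\qquad\bar m=\int\big[(1+a)\varphi_++(1-a)\varphi_--1\big].
\]
The normalized distance to $S^{B'}$ tends to $\frac12\int[(1+a)|\varphi_+-1_{B'}|+(1-a)\varphi_-]$. Both expressions are weakly continuous. By compactness, and rotation invariance in (A), it suffices to identify the maximizers of $\mathcal H$ within distance $r$ of $(1_B,0)$.

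Moving a profile towards $(1_B,0)$ respects this constraint. By Eq.~(\ref{field}), a maximizer therefore has $\varphi_-=0$, and $\varphi_+=1_B$ outside windows of size $O(r)$ about the free edges. The kernel is Lipschitz at all distances occurring between points of these windows. So the slope of $K*\varphi_+$ there differs from that of $U_B$ by $O(r)$, and $K*\varphi_+$ is strictly monotone in each window.

Now pack the mass of $\varphi_+$ in a window against its inner end. This preserves $\bar m$ and does not increase the distance to $1_B$. The derivative of $\mathcal H$ towards the packed profile is positive unless $\varphi_+$ is already packed. Hence $\varphi_+=1_{B'}$, where $B'$ is $B$ with displaced edges.

On such sets $\mathcal H$ depends only on $b'=|B'|$, and it is critical at $b'=|B|$ by Eq.~(\ref{balance}). Its second derivative is $v^2K(b')-(1+a)^2R'<0$ in (A) and $v^2\omega-(1+a)^2R'<0$ in (B). In (C) it is constant. So $\mathcal H$ is constant on $\mathcal N$, and the maximizers belong to $\mathcal N$.
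\end{proof}

\subsection{One pattern with Gaussian crosstalk}\label{s3b}

Let $H=\bar H+\sum_{i<j}Z_{ij}S_iS_j$, regarded as a function of the $n$ free neurons. In (C) we drop the terms that involve only clamped neurons. The clamped neurons then supply independent Gaussian fields $z_i$. The kernel $\tilde K$ is bounded below on pairs of free neurons. So for a suitable $c_2>0$, the function $H/(4c_2\sigma)$ has the form required in Theorem~\ref{core}, with $\Lambda=C/\sigma$. Take $\eps=\Lambda^{-C_0}$ in (B) and (C), and any $\eps\le\Lambda^{-C_0}$ in (A). Put $\kappa=\eps^{24}$ and $t=c_2\sigma\kappa$.

\begin{proposition}\label{gauss}
Let $r$, and then $\sigma$, be small enough. Except with probability exponentially small in $N$, there is a state $S$, determined by $\eta$ and $Z$, whose stabilities on the whole ring satisfy
\begin{equation}\label{deficit}
\sum_{i\in I}(2t-\lambda_i(S))_+\le C\sigma\kappa^4N\qquad\text{for every segment }I .
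\end{equation}
In (A), $S\in\mathcal O_r$ and its position is within $C\eps$ of any prescribed point. In (B) and (C), $S$ is within $2rN$ of $S^B$.
\end{proposition}

\begin{proof}
\emph{Gain from the noise.} Let $D$ consist of the neurons with $\eta_i=1$ within distance $\tau\sigma$ of a free edge, where $\tau$ is a small constant. Modify $S^B$ on $D$ by setting $S_i=\operatorname{sign}\sum_{j\notin D}Z_{ij}S_j^B$. The expected Gaussian energy is at least $\sigma|D|/C$. By Eq.~(\ref{field}), the loss in $\bar H$ is at most $C\tau\sigma|D|+o(N)$. With Lemma~\ref{land}, this gives
\begin{equation}\label{gain}
\E\max_{\mathcal O_{r/2}}H\ge\max_{\mathcal O_r}\bar H+\sigma^2N/C .
\end{equation}
Also $\max|H-\bar H|\le C\sigma N$ except with exponentially small probability. So for any fixed $r'$ and small $\sigma$, the maximizer of $H$ on $\mathcal O_r$ is within $r'N$ of some $S^{B'}$, $B'\in\mathcal N$, with the same exception.

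\emph{Setting (A).} Take $r'=r/2$. Divide $\mathcal O_{r/2}$ into finitely many parts according to position, using arcs of length at most $\eps$. By concentration, one part $\Omega'$ has $\E\max_{\Omega'}H\ge\E\max_{\mathcal O_r}H-o(N)$.

For any shift $y$, regularity provides a permutation $\pi$ with $\eta_{\pi i}=\eta_i$ and $x_{\pi i}=x_i+y+o(1)$: shift each of the two classes of neurons cyclically. It changes $\bar H$ by $o(N)$ uniformly and moves positions by $y+o(1)$. Moreover $\sum_{ij}(\tilde K_{ij}^{1/2}-\tilde K_{\pi i,\pi j}^{1/2})^2=o(N^2)$. If we build the original and permuted noise from the same standard Gaussians, their maximal difference therefore has mean $o(N)$.

Thus $\Omega=\pi\Omega'$ also has $\E\max_\Omega H\ge\E\max_{\mathcal O_r}H-o(N)$, and it can be placed at any position. Since $\Omega^{r/4}\subset\mathcal O_r$, Eq.~(\ref{h2}) holds with radius $r/4$, and Eq.~(\ref{h1}) follows from Eq.~(\ref{gain}). Theorem~\ref{core} gives the claim, because on $\mathcal O_r$ flipping $\eps N$ neurons moves the position by at most $C\eps$.

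\emph{Settings (B) and (C).} Take $\Omega=\mathcal O_{r/2}$, with $\mathcal O_r$ as its neighborhood. Equation (\ref{gain}) gives Eq.~(\ref{h1}). To prove Eq.~(\ref{h2}), choose $y_1$ small compared with $r$, and then $r'$ small compared with $y_1$. Let $\mathcal V(B')$ be the ball of radius $2r'N$ about $S^{B'}$. Let $\mathcal W(B')$ consist of the states that agree with $S^{B'}$ farther than $y_1$ from its free edges. A finite net and concentration give
\[
\E\max_{\mathcal O_r}H\le\max_{B'}\E\max_{\mathcal V(B')}H+o(N),
\]
where $B'$ ranges over finitely many members of $\mathcal N$, with edges within $Cr$ of those of $B$.

Let $i$ be a free neuron farther than $y_1$ from $\partial B'$. Let $M_-$ be the maximum of $H$ over the states of $\mathcal V(B')$ with $S_i\ne S_i^{B'}$. Let $M_+$ be the maximum over the same states with $S_i$ corrected. These still belong to $\mathcal V(B')$. Condition on all couplings except the row $Z_{i\cdot}$. By Eq.~(\ref{margin}),
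\[
M_+(Z_{i\cdot})\ge M_-(-Z_{i\cdot})+c_1y_1 .
\]
So the conditional means differ by at least $c_1y_1$. Each is a maximum of Gaussian variables of conditional variance at most $2\sigma^2$. Hence the maximizer on $\mathcal V(B')$ is wrong at $i$ with probability at most $4e^{-1/C\sigma^2}$. Correcting $k$ neurons costs at most $\sqrt{kN}$ times a factor with bounded second moment, by the operator norm bound on the couplings and the bound on $|z|$. Cauchy--Schwarz gives
\[
\E\max_{\mathcal V(B')}H\le\E\max_{\mathcal W(B')}H+CNe^{-1/C\sigma^2}.
\]

Next match the neurons in each window of $B'$ with those in the corresponding window of $B$. Apart from $o(N)$ neurons, we can preserve $\eta$, and the location relative to the edge up to $o(1)$. By Lemma~\ref{land}, $\bar H(S^{B'})=\bar H(S^B)+o(N)$. The fields (\ref{field}) of the two ideal states match, and distinct windows interact only through the constant $\omega$. So the two functions $\bar H$ agree up to $o(N)$. The Gaussian couplings among the windows, and the Gaussian fields from outside them, have asymptotically the same variances, whatever the signs of the outside neurons. The rest of the noise is a centered constant. As in (A),
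\[
\E\max_{\mathcal W(B')}H=\E\max_{\mathcal W(B)}H+o(N).
\]
Finally $\mathcal W(B)\subset\Omega$, and $e^{-1/C\sigma^2}\ll\kappa^2$ because $\kappa$ is a fixed power of $\sigma/C$. This proves Eq.~(\ref{h2}). Theorem~\ref{core} gives a state of $\mathcal O_r$ satisfying Eq.~(\ref{deficit}) on the free neurons.

\emph{Clamped neurons in (C).} Apply the construction at both edges, whose windows do not interact. The state $S$ is determined by the couplings inside the windows and the sums $z_j=\sum_{i\text{ clamped}}Z_{ij}S_i^B$. Condition on these. Then $Z$ is still Gaussian, with smaller covariance. For $i$ clamped and $j$ free, the conditional mean of $Z_{ij}$ is $S_i^Bz_j\Var Z_{ij}/\Var z_j=O(|z_j|/N)$.

Except with exponentially small probability, $\sum_j|z_j|\le C\sigma N$. The noise $(ZS)_i$ on a clamped neuron then has conditional mean $O(\sigma)$ and variance at most $2\sigma^2$. Its noiseless stability is at least $c_1y_0/2$, by Eq.~(\ref{margin}). So the clamped neurons contribute at most $CNe^{-1/C\sigma^2}$ to the conditional mean of the sum in Eq.~(\ref{deficit}). Concentration completes the proof.
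\end{proof}

\subsection{Proof of Theorems \ref{thmA} and \ref{thmB}}\label{s3c}

\emph{The other patterns.} Let $M[K']$ denote $M$ with $K$ replaced by another array $K'$. For fixed vectors $x,y$, the Hanson--Wright inequality \cite{Ver} gives, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{HW}
|\langle x,M[K']y\rangle|\le\frac CN\Big(\sum_{ij}K'^{\,2}_{ij}x_i^2y_j^2\Big)^{1/2}\big(\sqrt{p\tau}+\tau\big).
\end{equation}
Let $S$ be the state of Proposition~\ref{gauss} for pattern $\mu$. Let $M'$ be the part of $M$ due to the other patterns, which are independent of $S$. We claim that for any $\zeta>0$, if $c$ is small enough, each segment $I$ satisfies
\begin{equation}\label{others}
\sum_{i\in I}|(M'S)_i|\le\zeta N
\end{equation}
with probability $1-O(e^{-\sqrt N})$.

At most $3N$ neurons are involved. Cut them into short blocks and replace $K_{ij}$ by an array that is constant on pairs of blocks. If the blocks are short enough, Eq.~(\ref{HW}) with $\tau=CN$ and a union bound over sign vectors show that the error is at most $\zeta N/2$.

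For each block, the sums $\sum_j\xi_j^\nu S_j$, $\nu\ne\mu$, are independent and sub-Gaussian on the scale $\sqrt N$. They form a vector of squared norm at most $C(p+\sqrt N)N$ with the stated probability. The pattern matrix of the neurons involved has norm at most $C\sqrt N$, except with exponentially small probability. So each pair of blocks contributes at most $C\sqrt c\,N+o(N)$, and the omitted diagonal contributes at most $Cp$. This proves Eq.~(\ref{others}).

Take $\zeta=\sigma\kappa^4$, which fixes $c_0$. By a union bound, w.h.p.\ Eq.~(\ref{deficit}) holds for the couplings $M+Z$, for all $p$ patterns and any fixed finite list of positions or sets $B$. By compactness, such a list approximates all of them to the required accuracy.

In (C), superpose the states built for the separate arcs, making a neuron active if it is active in any of them. All neurons within distance $1$ of a given segment have the same values as in one of these states. So Eq.~(\ref{deficit}) holds for every composite. Changing $R$ by at most $t$ preserves it with $t$ in place of $2t$.

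\emph{The barrier.} We argue as in Ref.~\cite{Sellke}. Put $\rho=\eps\kappa^2$, and let $\mathcal J$ be $M+Z$ together with the inhibitory couplings. Consider vectors $x,y$ with entries in $\{0,\pm1\}$, each supported on at most $\rho N$ sites of one segment. By Eq.~(\ref{HW}), Gaussian tail bounds and a union bound, w.h.p.\ all such pairs satisfy
\[
|\langle x,\mathcal Jy\rangle|\le C\rho^{3/2}\sqrt{\log(1/\rho)}\,N\le t\rho N/100 .
\]
The last step holds because $\sqrt{\eps\log(1/\eps)}\ll\sigma$.

Let $S^D$ belong to the cell of $S$, with $|D\cap I|=\lfloor\rho N\rfloor$. At most two other segments interact with $I$. Equations (\ref{flip}) and (\ref{deficit}) give
\[
E(S^D)-E(S^{D\setminus I})\ge2t\lfloor\rho N\rfloor-C\sigma\kappa^4N-t\rho N/10\ge t\rho N .
\]
So $S$ is $(\rho,t\rho)$-pinned for the couplings $M+Z$. The required closeness follows by taking $r$ small in terms of $\delta$, and in (A) taking $\eps$ small in terms of $\delta$ and $\delta'$. In (B) and (C), both $t$ and $\rho$ are fixed powers of $\alpha$ up to constants.

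\emph{Return to the diluted couplings.} We use Lindeberg's method \cite{Cha}, which was applied to gapped states in Ref.~\cite{DGZ}. Condition on the patterns. A \emph{target} is a choice of patterns together with a position or set from our finite list. Define
\[
\Phi(J)=\min_{\text{targets}}\ \max_S\ \min_{D,I}\big[E(S^D)-E(S^{D\setminus I})\big].
\]
Here $S$ ranges over the states with the required closeness to the target, and $D,I$ are as above. We have shown that $\Phi(M+Z)\ge t\rho N$ w.h.p. It remains to show that $\Phi(M+Y)-\Phi(M+Z)=o(N)$ in probability. Constants may now depend on $\ell$.

Replace each maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$, and each minimum likewise. All index sets have size at most $e^{CN}$, so the resulting $\Phi_\beta$ is within $CN/\beta$ of $\Phi$. The derivative of each energy difference in $J_{ij}$ has the form $S_iS_j-S'_iS'_j$. Consequently $|\partial_{ij}^3\Phi_\beta|\le C\beta^2$. Moreover, the array $(\partial_{ij}^2\Phi_\beta)_{ij}$ is a signed mixture, of total mass at most $C\beta$, of arrays $(x_ix_j)$ with $x_i=\pm1$.

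First replace the $Y_{ij}$, one at a time, by Gaussians with the same variances $V_{ij}=\tilde K_{ij}W_{ij}^2/(cN^2)$. This changes $\E\Phi_\beta$ by at most $C\beta^2\sum\E|Y_{ij}|^3$. The mean of this bound over the patterns is $O(\beta^2N/\sqrt{cN})=o(N)$.

Then interpolate to the variances of $Z$. By the form of the second derivatives, this costs at most $C\beta\|\Theta\|+o(N)$, where $\Theta_{ij}=\tilde K_{ij}(W_{ij}^2/p-v^2)$ for $i\ne j$ and $\Theta_{ii}=0$. For distinct $i,j,k,l$, the variables $W_{ij},W_{jk},W_{kl},W_{li}$, divided by $\sqrt p$, converge with all moments to independent centered Gaussians of variance $v^2$. Hence $\E\operatorname{tr}\Theta^4=o(N^4)$, and $\|\Theta\|=o(N)$ in probability.

Let $N\to\infty$ and then $\beta\to\infty$. The conditional means of $\Phi(M+Y)$ and $\Phi(M+Z)$ differ by $o(N)$ in probability. By the Efron--Stein inequality, both conditional variances have mean $O(N)$. This proves both theorems with $\gamma=t\rho/2$. \qed

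\subsection{Proof of Theorem \ref{thmC}}

Cut the ring into $k$ equal blocks. We take $k$ large and then $\alpha_1$ small. ``Small'' below means as small as we wish under these choices. Note that $p\le\ell\alpha_1N$.

W.h.p.\ the pattern matrix has norm $O(\sqrt N)$, so $\sum W_{ij}^2\le CpN^2$ and $\sum V_{ij}\le C\alpha_1N$. Also $|Y_{ij}|\le4\alpha_1$. Bernstein's inequality and a union bound give $\max_S|\langle S,YS\rangle|\le C\sqrt{\alpha_1}N$ w.h.p. By Eq.~(\ref{HW}), we may also replace $K_{ij}$ by the value of $K$ between block centers, with a uniformly small error in $E/N$.

Let $q_j\in\mathbb R^{p+1}$ be the average of $(1,\xi_i^1,\dots,\xi_i^p)S_i$ over block $j$. Up to a uniformly small error, $E/N$ is now a quadratic function $\mathcal E(q_1,\dots,q_k)$ that is invariant under cyclic shifts. On bounded sets it is Lipschitz for the norm $\max_j|q_j|$, uniformly in $k$. Along the straight line from $q$ to its shift by one block it varies by $O(1/k)$, because $K$ has bounded variation.

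Allow $S_i\in[-1,1]$. The possible values of $q_j$ form a convex body, whose support function at $z$ is the block average of $|\langle(1,\xi_i^1,\dots,\xi_i^p),z\rangle|$. For a unit vector $z$ the summands are independent and uniformly sub-Gaussian. Since $kp/N$ is small, a net argument shows that w.h.p.\ all $k$ support functions are uniformly close to their common mean. So the bodies are bounded and lie at small Hausdorff distance from each other.

Every cyclic shift of $q(S)$ is therefore realized by a fractional state, up to a small error. Join the successive shifts by straight lines, starting at $S$ and ending at the shift nearest to $y$. Along this path $\mathcal E$ stays close to its initial value.

Choose finitely many closely spaced points $\bar S$ on the path, their number depending only on $k$ and the desired accuracy. Round them by $S_i=\operatorname{sign}(\bar S_i-\upsilon_i)$, with the same independent uniform $\upsilon_i\in[-1,1]$ at every point. Each $q_j$ suffers a mean square error $O(kp/N)$. For $\alpha_1$ small, some realization makes all these errors small, and makes consecutive rounded states differ in a small fraction of each block. Connect them by single flips. By the norm bound on the pattern matrix of a block, flipping a fraction $f$ of it moves $q_j$ by $O(\sqrt f)$. The energy thus stays below $E(S)+\gamma N$. The final block averages give the required overlaps. \qed

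\section{Discussion}\label{sec4}

At the edge of a bump the retrieval signal crosses the threshold. However small the load, a layer of neurons there is governed by crosstalk. Theorem~\ref{core} shows that the layer can be arranged so that almost all its neurons are stable by a fixed margin. Moving the edge must first destroy this arrangement, so crosstalk acts like static friction.

Setting (C) displays the effect most clearly. Without crosstalk an edge is in equilibrium only at $R=R_0$, and even then it is neutral. At small positive load an edge can be held, near any location, for a whole interval of thresholds. Since each edge is held separately, the admissible load does not decrease with the number of bumps.

For small-world networks, Ref.~\cite{KK} suggested a link between multiple bumps and the irregular spectrum of the connectivity. In the diluted setting (B), our proof uses another property. The profile is flat beyond its range, so distant edges exert no force on each other except through the total activity.

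The results do not contradict the drift reported for analog units \cite{RT08}. Lemma~\ref{push} works because a sufficiently strong field holds a binary neuron at its value, whereas a graded neuron responds to every change of field.

Several limitations remain. We have not shown that relaxation from an ideal bump ends in one of the pinned states. In the SK model, gapped states are hard to find for large classes of algorithms \cite{HS}, and the states seen in simulations may be only marginally stable. Our barriers are large powers of $\alpha$ times $N$, and in Theorem~\ref{thmA} they also decrease with the requested accuracy. The required dilution depends on the load. We therefore make no claim about the numerical parameters of Ref.~\cite{KK}. The true dependence of the barrier on $\alpha$, and the case of dense connectivity, remain open.

\section{Conclusion}

At small extensive load and strong dilution, a binary Hebbian ring with suitable global inhibition has metastable bumps of every pattern arbitrarily near every position. With finite range and a suitable fixed threshold, it has combinatorially many metastable composite memories. The barriers are proportional to $N$, and their size per neuron vanishes with the load. They are produced by the interference between the stored patterns.

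\end{document}
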